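\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fx}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Approximate Nash Property\\ for Production Control with Sticky Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Jiang, Li and Yu: in a production game with a sticky price and Poisson losses, the mean field strategies form an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$ as the number $n$ of firms grows. The assumptions are theirs: independent noises and initial outputs, bounded initial second moments, convergence of the firms' parameters and of the average expected initial output, and upper bounds on volatilities and loss rates. The proof consists of one energy inequality and an exact formula for the gain from a deviation. For all large $n$ it gives $\varepsilon_n\le C(n^{-1}+\eta_n^2)$, where $\eta_n$ measures the distance between the data of the first $n$ firms and the limiting data.
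\end{abstract}

\section{Introduction}

This paper concerns the production game of Jiang, Li and Yu \cite{JLY22}, in which $n$ firms sell one good at a common price. Firm $i$ steers its output
\begin{equation}\label{eq:X}
 dX_t^{i,u^i}=X_t^{i,u^i}(-\mu_i\,dt+\sigma_i\,dW_t^i)+u_t^i\,dt,\qquad X_0^{i,u^i}=X_0^i,
\end{equation}
and pays a quadratic cost for the adjustment $u^i$. The price is sticky in the sense of Fershtman and Kamien \cite{FK87}: it moves only gradually towards the level set by the average output. It also jumps whenever a firm loses goods. The main result of \cite{JLY22}, Theorem 4.1 there, says that under assumptions (A1)--(A3) below, the strategies given by the mean field method of Lasry and Lions \cite{LL07} and Huang, Malham\'e and Caines \cite{HMC06} form an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$. We prove this theorem again, with the same assumptions, strategies and admissible deviations.

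The closest predecessor of \cite{JLY22} is the work of Wang and Huang \cite{WH19}. They treat additive output noise and a price without jumps, and obtain an error of order $n^{-1/2}$ plus a heterogeneity term. The proof in \cite{JLY22} is the only one we know for the present model. It solves an HJB equation, and then solves the consistency system in three cases according to the discriminant of a cubic. It next establishes moment bounds and convergence uniformly in time, and an a priori bound on deviations with nonnegative reward. Finally, it compares the rewards before and after the deviation separately with a limiting reward. This way of restricting and comparing deviations remains in use; see Fontana, Martini and Pham \cite{FMP26} for a recent instance.

We instead subtract the two rewards before estimating anything. When a firm adds $v$ to its mean field strategy, the first-order condition of the limiting problem cancels the leading term, and the gain is at most
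\[
 C\delta_n\|v\|-(r_i-C/n)\|v\|^2 .
\]
Here $\|\cdot\|$ is the discounted $L^2$ norm, $r_i$ is the cost parameter, and $\delta_n$ controls the error in the price. For large $n$ this parabola has maximum $O(\delta_n^2)$, so no a priori bound on $v$ is needed. The price error enters only through the discounted norm, in which a single energy inequality supplies all the stochastic estimates. The consistency system is solved by one change of variable. Thus we need neither the HJB equation, nor the three closed formulas, nor the uniform-in-time estimates of \cite{JLY22}, and we do not reprove them. The last of these involve $1/(2\mu_i-\sigma_i^2)$, which the assumptions allow to be unbounded; our constants do not.

The individual tools are classical. Expanding a quadratic cost around a candidate control is common in linear-quadratic mean field problems; see Huang, Caines and Malham\'e \cite{HCM12} and Wang and Zhang \cite{WZ19}. Our change of variable is the saddle-path argument familiar from Blanchard and Kahn \cite{BK80}, and the factored cubic that it uses appears in \cite{WH19}. The proof also yields a rate, which \cite{JLY22} does not state, and which is $O(1/n)$ for identical firms. Errors of that order were obtained by other methods by Basna, Hilbert and Kolokoltsov \cite{BHK14} for finite-state games, and by Huang and Yang \cite{HY21} for symmetric linear-quadratic games on a finite horizon.

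Section \ref{sec:model} describes the game and proves the energy inequality. Section \ref{sec:MFG} derives the first-order condition and constructs the mean field price. Section \ref{sec:Nash} states and proves the main theorem.

\section{Problem Formulation}\label{sec:model}

We work on a filtered probability space $(\Omega,\mathcal F,\Fx,\mathbb P)$ satisfying the usual conditions. For each $i\ge1$ it carries an $\Fx$-Brownian motion $W^i$, an $\Fx$-Poisson process $N^i$ of intensity $\lambda_i$, and an $\mathcal F_0$-measurable initial output $X_0^i$. The type of firm $i$ is $\theta_i=(\mu_i,\sigma_i,\gamma_i,\lambda_i,r_i,c_i)\in(0,\infty)^6$, with $c_i<1$. Fix $\alpha,\beta,\rho>0$ and $p_0\in\R$, and write
\[
 \ip{Y}{Z}:=\Ex\int_0^\infty e^{-\rho t}Y_tZ_t\,dt,\qquad \|Z\|^2:=\ip{Z}{Z}.
\]
The admissible controls form the vector space $\U$ of $\Fx$-adapted r.c.l.l.\ processes of finite norm. In particular, a firm may use the information of all its competitors.

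For $u=(u^1,\ldots,u^n)\in\U^n$, the outputs are the continuous solutions of \eqref{eq:X}, and the price solves
\[
 dP_t^u=\alpha\Big(\beta-\frac1n\sum_{j=1}^nX_t^{j,u^j}-P_t^u\Big)dt+\frac\alpha n\sum_{j=1}^n\gamma_jX_t^{j,u^j}dN_t^j,\qquad P_0^u=p_0.
\]
With $\tN_t^j:=N_t^j-\lambda_jt$ and $\ell_j:=1-\lambda_j\gamma_j$, this reads
\begin{equation}\label{eq:P}
 dP_t^u=\alpha\Big(\beta-\frac1n\sum_{j=1}^n\ell_jX_t^{j,u^j}-P_t^u\Big)dt+\frac\alpha n\sum_{j=1}^n\gamma_jX_t^{j,u^j}d\tN_t^j.
\end{equation}
Firm $i$ receives the reward
\begin{equation}\label{eq:R}
 R_i^{(n)}(u):=(1-c_i)\ip{P^u}{X^{i,u^i}}-r_i\|u^i\|^2 .
\end{equation}

\begin{definition}
A profile $u^*\in\U^n$ is an \emph{$\varepsilon$-Nash equilibrium} if $R_i^{(n)}(u^i,u^{*,-i})\le R_i^{(n)}(u^*)+\varepsilon$ for all $i\le n$ and $u^i\in\U$. Here $(u^i,u^{*,-i})$ is $u^*$ with its $i$-th entry replaced by $u^i$.
\end{definition}

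The assumptions of \cite{JLY22} are in force from now on.
\begin{description}
\item[(A1)] All the $X_0^i$, $W^i$ and $N^i$ are mutually independent, $\sup_i\Ex|X_0^i|^2<\infty$, and $\frac1n\sum_{i=1}^n\Ex X_0^i$ converges to some $x_0\in\R$.
\item[(A2)] $\theta_i\to\theta=(\mu,\sigma,\gamma,\lambda,r,c)\in(0,\infty)^6$ as $i\to\infty$.
\item[(A3)] $\sigma_i^2<2\mu_i$ and $\ell_i>0$ for every $i$.
\end{description}
By (A2), $\theta$ and all the $\theta_i$ lie in a compact box $\Theta\subset(0,\infty)^6$. Put $\kappa_i:=(1-c_i)/(2r_i)$, and let $\ell\in[0,1)$ and $\kappa\ge0$ be the limits of $\ell_i$ and $\kappa_i$. Constants denoted by $C$ may change between occurrences. They depend on the data of the model, but never on $n$, the firm, the time or the controls.

The following estimate applies to outputs and prices alike.

\begin{lemma}\label{lem:energy}
Let $a,b\in\R$ satisfy $b^2\le2a$, and let $f,h^1,\ldots,h^n\in\U$, with the $h^j$ continuous. If $\Ex Z_0^2<\infty$ and
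\[
 dZ_t=(f_t-aZ_t)\,dt+bZ_t\,dW_t^i+\sum_{j=1}^nh_t^j\,d\tN_t^j,
\]
then
\begin{align}
 \frac\rho2\|Z\|^2&\le\Ex Z_0^2+\frac2\rho\|f\|^2+\sum_{j=1}^n\lambda_j\|h^j\|^2,\label{eq:energy}\\
 \Ex Z_t&=e^{-at}\,\Ex Z_0+\int_0^te^{-a(t-s)}\,\Ex f_s\,ds.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Independent Poisson processes have no common jumps, so It\^o's formula gives
\[
 e^{-\rho t}Z_t^2=Z_0^2+\int_0^te^{-\rho s}\Big[2f_sZ_s-(\rho+2a-b^2)Z_s^2+\sum_{j=1}^n\lambda_j(h_s^j)^2\Big]ds+M_t,
\]
where $M$ is a local martingale with $M_0=0$. The left side is nonnegative, and the first two terms in the bracket sum to at most $\frac2\rho f_s^2-\frac\rho2Z_s^2$. Take expectations at bounded stopping times $\tau_k\uparrow\infty$ that localize $M$. Monotone convergence gives \eqref{eq:energy}. Hence the stochastic integrals in the equation for $Z$ are martingales, and $\Ex Z_t=\Ex Z_0+\int_0^t(\Ex f_s-a\,\Ex Z_s)\,ds$. This yields \eqref{eq:mean}.
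\end{proof}

Applied to \eqref{eq:X}, the lemma gives
\begin{equation}\label{eq:Xbound}
 \|X^{i,u^i}\|\le C(1+\|u^i\|).
\end{equation}
Applied next to \eqref{eq:P}, it gives $P^u\in\U$. Thus the rewards are finite.

\section{The Mean Field Game Problem}\label{sec:MFG}

In the limit each firm takes a deterministic price path as given. We first find its best response, and then the path that reproduces itself.

\subsection{Optimal control for a price-taking firm}

\begin{lemma}\label{lem:foc}
Let $p:[0,\infty)\to\R$ be bounded and continuous, and set
\begin{equation}\label{eq:br}
 w_t^i:=\kappa_i\int_t^\infty e^{-(\mu_i+\rho)(s-t)}p_s\,ds .
\end{equation}
For every $v\in\U$, the change of output $Y:=X^{i,w^i+v}-X^{i,w^i}$ satisfies
\[
 \|Y\|\le\frac2\rho\|v\|\qquad\text{and}\qquad(1-c_i)\ip{p}{Y}=2r_i\ip{w^i}{v}.
\]
\end{lemma}

\begin{proof}
The function $w^i$ is bounded and continuous, hence admissible. We have $Y_0=0$ and $dY_t=(v_t-\mu_iY_t)\,dt+\sigma_iY_t\,dW_t^i$, so the inequality is \eqref{eq:energy}. Since $p$ is bounded and $\int_0^\infty e^{-\rho t}\,\Ex|v_t|\,dt<\infty$, formula \eqref{eq:mean} and Fubini's theorem give
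\[
 \kappa_i\ip{p}{Y}=\kappa_i\int_0^\infty e^{-\rho s}p_s\int_0^se^{-\mu_i(s-t)}\,\Ex v_t\,dt\,ds=\int_0^\infty e^{-\rho t}w_t^i\,\Ex v_t\,dt=\ip{w^i}{v}.\qedhere
\]
\end{proof}

If the price in \eqref{eq:R} is frozen at $p$, then passing from $w^i$ to $w^i+v$ changes the reward by exactly $-r_i\|v\|^2$. So $w^i$ is the best response to $p$.

\subsection{The fixed point problem}

For firms of the limiting type $\theta$, the price $p$, the mean output $x$ and the control $w$ are consistent if they solve
\begin{equation}\label{eq:pxw}
 \dot p=\alpha(\beta-\ell x-p),\qquad \dot x=w-\mu x,\qquad \dot w=(\mu+\rho)w-\kappa p,
\end{equation}
with $p$ and $x$ starting from the given values $p_0$ and $x_0$. When $p$ is bounded, the only bounded solution of the third equation is the best response
\begin{equation}\label{eq:w}
 w_t=\kappa\int_t^\infty e^{-(\mu+\rho)(s-t)}p_s\,ds .
\end{equation}
The system in \cite{JLY22} is \eqref{eq:pxw} together with \eqref{eq:w} at $t=0$, so it has the same bounded solutions.

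\begin{proposition}\label{prop:fixed}
System \eqref{eq:pxw} has exactly one bounded solution on $[0,\infty)$ with initial values $p_0$ and $x_0$. We denote it by $(\bar m^P,\bar m^X,\bar u^*)$.
\end{proposition}

\begin{proof}
Since $\ell\kappa\ge0$, the intermediate value theorem gives $K\ge\mu+\rho$ with
\[
 (K+\alpha)(K+\mu)(K-\mu-\rho)=\alpha\ell\kappa .
\]
Put $k_1:=\kappa/(K+\alpha)\ge0$ and $k_2:=K-\mu-\rho\ge0$, so that $(K+\mu)k_2=\alpha\ell k_1$. Replace the unknown $w$ by
\[
 z:=w-k_1p+k_2x-\alpha\beta k_1/K .
\]
The first two equations of \eqref{eq:pxw} imply $\dot z-Kz=\dot w-(\mu+\rho)w+\kappa p$. The third equation therefore becomes $\dot z=Kz$, whose only bounded solution is $z\equiv0$. With $z\equiv0$, the first two equations read
\[
 \frac{d}{dt}\begin{pmatrix}p\\x\end{pmatrix}
 =\begin{pmatrix}-\alpha&-\alpha\ell\\k_1&-\mu-k_2\end{pmatrix}\begin{pmatrix}p\\x\end{pmatrix}
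 +\alpha\beta\begin{pmatrix}1\\k_1/K\end{pmatrix}.
\]
The matrix has negative trace and positive determinant, so its eigenvalues have negative real parts. Hence the unique solution starting from $(p_0,x_0)$ is bounded, and so is $w$.
\end{proof}

\section{Approximating Nash Equilibrium}\label{sec:Nash}

The strategies of \cite{JLY22} are the best responses \eqref{eq:br} to the mean field price:
\begin{equation}\label{eq:ustar}
 u_t^{*,i}:=\kappa_i\int_t^\infty e^{-(\mu_i+\rho)(s-t)}\,\bar m_s^P\,ds,\qquad u^*:=(u^{*,1},\ldots,u^{*,n}).
\end{equation}
We measure the heterogeneity of the first $n$ firms by
\[
 \eta_n:=\Big|\frac1n\sum_{j=1}^n\Ex X_0^j-x_0\Big|+\frac1n\sum_{j=1}^n|\theta_j-\theta| ,
\]
which tends to $0$ by (A1) and (A2). The following is \cite[Theorem 4.1]{JLY22}, with a rate.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, and let
\[
 \varepsilon_n:=\max_{1\le i\le n}\ \sup_{u^i\in\U}\big[R_i^{(n)}(u^i,u^{*,-i})-R_i^{(n)}(u^*)\big]\in[0,\infty].
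\]
There are constants $C$ and $n_0$ such that $\varepsilon_n\le C(n^{-1}+\eta_n^2)$ for all $n\ge n_0$. In particular, $u^*$ is an $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\to0$.
\end{theorem}

The proof uses one auxiliary result, a law of large numbers for the price; compare \cite[Theorem 2]{WH19}. Write
\[
 X^{j,*}:=X^{j,u^{*,j}},\qquad P^*:=P^{u^*},\qquad \delta_n:=(n^{-1}+\eta_n^2)^{1/2}.
\]
The functions $u^{*,j}$ are uniformly bounded, so $\|X^{j,*}\|\le C$ by \eqref{eq:Xbound}.

\begin{lemma}\label{lem:lln}
Under {\rm(A1)--(A3)}, $\|P^*-\bar m^P\|\le C\delta_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:P} and \eqref{eq:pxw}, the difference $Z:=P^*-\bar m^P$ starts from $0$ and solves
\[
 dZ_t=\alpha(f_t-Z_t)\,dt+\frac\alpha n\sum_{j=1}^n\gamma_jX_t^{j,*}d\tN_t^j,\qquad f:=\ell\,\bar m^X-\frac1n\sum_{j=1}^n\ell_jX^{j,*}.
\]
Thus \eqref{eq:energy} gives $\|Z\|^2\le C(\|f\|^2+1/n)$. The controls $u^{*,j}$ are deterministic, so the $X^{j,*}$ are independent and their variances add:
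\[
 \|f\|^2\le\|\Ex f\|^2+\frac1{n^2}\sum_{j=1}^n\|X^{j,*}\|^2\le\|\Ex f\|^2+\frac Cn .
\]
It remains to show that $|\Ex f_t|\le C\eta_n$. For any type $\theta'\in\Theta$, with associated constants $\mu',\ell',\kappa'$, let
\[
 F_t(\theta',y):=\ell'e^{-\mu't}y+\ell'\kappa'\int_0^t\!\!\int_0^\infty e^{-\mu'(s+q)-\rho q}\,\bar m^P_{t-s+q}\,dq\,ds .
\]
Put $y_j:=\Ex X_0^j$. Then $\ell_j\Ex X_t^{j,*}=F_t(\theta_j,y_j)$ by \eqref{eq:mean} and \eqref{eq:ustar}, and $\ell\,\bar m_t^X=F_t(\theta,x_0)$ by \eqref{eq:pxw} and \eqref{eq:w}. The gradient of $F_t(\cdot,y_j)$ is bounded on $\Theta$, uniformly in $t$ and $j$. Indeed, $\ell'$ and $\kappa'$ are smooth on $\Theta$, and differentiating in $\mu'$ only brings down the factors $t$ and $s+q$, which the exponentials absorb because $\min_\Theta\mu'>0$. Moreover, $F_t(\theta,\cdot)$ is affine with slope in $[0,1]$. Therefore
\[
 |\Ex f_t|\le\Big|F_t(\theta,x_0)-F_t\Big(\theta,\frac1n\sum_{j=1}^ny_j\Big)\Big|+\frac1n\sum_{j=1}^n\big|F_t(\theta,y_j)-F_t(\theta_j,y_j)\big|\le C\eta_n.\qedhere
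\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $i\le n$ and $u^i\in\U$. Denote the changes of control, output and price by
\[
 v:=u^i-u^{*,i},\qquad Y:=X^{i,u^i}-X^{i,*},\qquad Q:=P^{(u^i,u^{*,-i})}-P^* .
\]
The other outputs do not change, so \eqref{eq:P} gives
\begin{equation}\label{eq:Q}
 dQ_t=-\alpha\Big(\frac{\ell_i}nY_t+Q_t\Big)dt+\frac{\alpha\gamma_i}nY_t\,d\tN_t^i,\qquad Q_0=0 .
\end{equation}
By Lemma \ref{lem:foc} with $p=\bar m^P$, and then by \eqref{eq:energy},
\[
 2r_i\ip{u^{*,i}}{v}=(1-c_i)\ip{\bar m^P}{Y},\qquad \|Y\|\le\frac2\rho\|v\|,\qquad \|Q\|\le\frac Cn\|v\| .
\]
Expanding \eqref{eq:R}, we find that the gain $G:=R_i^{(n)}(u^i,u^{*,-i})-R_i^{(n)}(u^*)$ is exactly
\begin{align}
 G&=(1-c_i)\big[\ip{P^*}{Y}+\ip{Q}{X^{i,*}+Y}\big]-2r_i\ip{u^{*,i}}{v}-r_i\|v\|^2\notag\\
 &=(1-c_i)\big[\ip{P^*-\bar m^P}{Y}+\ip{Q}{X^{i,*}}+\ip{Q}{Y}\big]-r_i\|v\|^2 .\label{eq:gain}
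\end{align}
Let $\underline r:=\inf_jr_j>0$. Apply the Cauchy--Schwarz inequality to the three inner products, and use Lemma \ref{lem:lln}, $\|X^{i,*}\|\le C$ and $1/n\le\delta_n$. This gives a constant $C_1$, independent of $n$, $i$ and $v$, such that
\[
 G\le C_1\delta_n\|v\|-\Big(\underline r-\frac{C_1}n\Big)\|v\|^2 .
\]
For $n\ge n_0:=2C_1/\underline r$ we conclude that
\[
 G\le\max_{s\ge0}\Big(C_1\delta_ns-\frac{\underline r}2s^2\Big)=\frac{C_1^2}{2\underline r}\Big(\frac1n+\eta_n^2\Big).\qedhere
\]
\end{proof}

\begin{remark}
The threshold $n_0$ loses nothing compared with \cite{JLY22}, where it enters through Lemma 4.4. It cannot be dropped: for each fixed $n$ there are data satisfying (A1)--(A3) with $\varepsilon_n=\infty$.

To see this, take $i=1$ and write $Y^v,Q^v$ for the processes above. They are linear in $v$, do not involve $r_1$, and satisfy $Y_t^v=\int_0^t\Phi_{s,t}v_s\,ds$, where $\Phi_{s,t}>0$ is a function of $W^1$. Consider \eqref{eq:Q} first at the borderline value $\gamma_1=1/\lambda_1$, with $v\equiv1$ and $v'=\tN^1$. Conditionally on $W^1$, the process $Y^v$ is deterministic, $Q^v$ and $Q^{v'}$ are centered, and
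\[
 \Ex[Q_t^v\,\tN_s^1\mid W^1]=\frac\alpha n\int_0^se^{-\alpha(t-q)}Y_q^v\,dq>0,\qquad 0<s\le t .
\]
Hence $\ip{Q^v}{Y^v}=\ip{Q^{v'}}{Y^v}=0<\ip{Q^v}{Y^{v'}}$. It follows that $\ip{Q^{\hat v}}{Y^{\hat v}}>0$ for $\hat v=v+\epsilon v'$ with $\epsilon>0$ small. This quantity is affine in $\gamma_1$, so it stays positive for some $\gamma_1\in(0,1/\lambda_1)$. If $r_1$ is then small enough, the gain \eqref{eq:gain} from the deviation $s\hat v$ is a quadratic in $s$ with positive leading coefficient.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BHK14} R.~Basna, A.~Hilbert and V.~N.~Kolokoltsov, An epsilon-Nash equilibrium for non-linear Markov games of mean-field-type on finite spaces, \emph{Commun. Stoch. Anal.} 8 (2014), 449--468.

\bibitem{BK80} O.~J.~Blanchard and C.~M.~Kahn, The solution of linear difference models under rational expectations, \emph{Econometrica} 48 (1980), 1305--1311.

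\bibitem{FK87} C.~Fershtman and M.~I.~Kamien, Dynamic duopolistic competition with sticky prices, \emph{Econometrica} 55 (1987), 1151--1164.

\bibitem{FMP26} N.~Fontana, M.~Martini and H.~Pham, Linear-quadratic mean field games with Volterra dynamics, arXiv:2610.37622 (2026).

\bibitem{HCM12} M.~Huang, P.~E.~Caines and R.~P.~Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control} 57 (2012), 1736--1751.

\bibitem{HMC06} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{HY21} M.~Huang and X.~Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168 (2021).

\bibitem{JLY22} C.~Jiang, T.~Li and J.~Yu, Approximating Nash equilibrium for production control with sticky price, arXiv:2204.03300 (2022).

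\bibitem{LL07} J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{WH19} B.~Wang and M.~Huang, Mean field production output control with sticky prices: Nash and social solutions, \emph{Automatica} 100 (2019), 90--98. Numbering follows arXiv:1810.00137.

\bibitem{WZ19} B.~Wang and H.~Zhang, Mean field linear quadratic control: FBSDE and Riccati equation approaches, arXiv:1904.07522 (2019).

\end{thebibliography}

\end{document}
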